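\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\sH}{\mathsf{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rA}{\mathrm{A}}
\newcommand{\rB}{\mathrm{B}}
\newcommand{\rM}{\mathrm{M}}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bd}{bd}

\begin{document}

\title[A Short Proof of the Entropic Approximation Rate for Concave QPs]{A Short Proof of the Entropic Approximation Rate\\for Concave Quadratic Programs}
\author{Claude}
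\date{Autonomous unpublished manuscript}

\begin{abstract}
Adding an entropy term to a concave quadratic program (QP) is a common computational device for assignment and Gromov-Wasserstein problems. Karumanchi, Rioux, and Goldfeld proved, with explicit constants, that this moves the solutions by an exponentially small amount. Their argument passes through a dual problem, a nonsmooth analysis of its minimizers, and Weed's theorem for linear programs. We give a short, self-contained proof. The trapezoid rule shows that the objective grows linearly away from its solution set, and an elementary entropy inequality turns this growth into the exponential rate. The resulting bound implies the original theorem and needs only one of its three restrictions on the regularization parameter.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

The softassign method for quadratic assignment \cite{RYM99} and the entropic approach to Gromov-Wasserstein (GW) alignment \cite{PCS16} both add an entropy term to a quadratic program (QP) over a polytope. In many instances the quadratic is concave, and the problem to be solved is
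\begin{equation}
\label{eq:QP}
\tag{$\mathrm{QP}_{\varepsilon}$}
\min_{x\in\cK}\left\{f(x)-\varepsilon\sH(x)\right\},\qquad f(x)\coloneqq-\frac12x^{\intercal}\rM x+c^{\intercal}x.
\end{equation}
Here $\cK\coloneqq\{x\in\RR^n:\rA x=b,\ x\geq0\}$, the matrix $\rM$ is symmetric and positive semidefinite, and $\sH(x)\coloneqq-\sum_{k=1}^nx_k\log x_k$ with $0\log0=0$. The object of real interest is the unregularized solution set $\cS\coloneqq\argmin_{x\in\cK}f(x)$, so one needs to know how far solutions of \eqref{eq:QP} can be from $\cS$. Karumanchi, Rioux, and Goldfeld \cite{KRG25} showed that this distance is exponentially small in $1/\varepsilon$.

\subsection{Contributions}

We give an elementary proof of the main theorem of \cite{KRG25}, under the same standing hypothesis.

\begin{assumption}
\label{assn}
The set $\cK$ is nonempty and bounded, and $f$ takes more than one value on it.
\end{assumption}

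\begin{theorem}[Exponential rate \cite{KRG25}; informal]
\label{thm:informal}
There are positive constants $C_1,C_2,C_3$, determined by $\cK$, $\rM$, and $c$, such that $\dist(x_\varepsilon^\star,\cS)\leq C_1\exp(-C_2/\varepsilon)$ whenever $0<\varepsilon\leq C_3$ and $x_\varepsilon^\star$ solves \eqref{eq:QP}.
\end{theorem}

Theorem~\ref{thm:main} is the precise version. It contains Theorem 3 of \cite{KRG25}, explicit constants included.

The proof rests on the trapezoid rule, which integrates the gradient of a quadratic exactly:
\begin{equation}
\label{eq:trapezoid}
f(x)-f(v)=\frac12\nabla f(x)^{\intercal}(x-v)+\frac12\nabla f(v)^{\intercal}(x-v).
\end{equation}
Given a nearly optimal $x\in\cK$, we take $v$ to be a vertex minimizing $w\mapsto\nabla f(x)^{\intercal}w$ over $\cK$. The first term on the right is then nonnegative and can be dropped. The second is half the suboptimality of $x$ in the linear program (LP) with cost $\nabla f(v)$. Only finitely many such costs occur, so their suboptimality gaps are automatically bounded away from zero.

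\subsection{Literature review}

For LPs, exponential convergence of the entropic penalty was established by Cominetti and San Mart\'in \cite{CSM94}, and explicit constants were found by Weed \cite{Wee18}. Weed writes the regularized solution as a mixture of optimal and suboptimal vertices, and compares the cost of the suboptimal part with the entropy it contributes. We borrow this comparison, along with the entropy estimate behind it (Lemma~\ref{lem:entropy}). It does not apply directly to a concave QP, where a mixture of optimal vertices need not be optimal.

The proof in \cite{KRG25} applies Weed's theorem to the LP with the moving cost $\nabla f(x_\varepsilon^\star)$, and most of the effort goes into controlling the suboptimality gap of that LP. Inspired by \cite{ZGMS24}, its authors derive a dual form of \eqref{eq:QP} and a correspondence between primal and dual minimizers. They then use Clarke's calculus to show that unregularized dual minimizers lie in the interiors of certain polyhedral cells, keep the regularized minimizers away from the cell boundaries, and convert that distance into a gap. Identity \eqref{eq:trapezoid} replaces these steps. From \cite{KRG25} we keep the constants and the opening idea of using a threshold $\alpha$ to rule out suboptimal cells. The dual form has since been extended to all discrete GW problems \cite{RMPG26} and used to design algorithms \cite{MRP26}. Both works quote the exponential rate from \cite{KRG25}, and we know of no other proof of it.

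Our choice of $v$ is the linearization step of Frank and Wolfe \cite{FW56}, which was used for concave minimization by Mangasarian \cite{Man96}, among others. Linear growth away from a solution set is the weak sharpness property studied by Burke and Ferris \cite{BF93}.

\section{Notation and Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\dist$ for the associated distance from a point to a set, and $\bd$ for the boundary. A minimum over the empty set, or a distance to it, is $+\infty$. The vertices of $\cK$ are $v^{(i)}$, $i\in[V]\coloneqq\{1,\dots,V\}$, and $f^\star\coloneqq\min_{\cK}f$. We fix any factorization $\rM=\rB^{\intercal}\rB$ with $\rB\in\RR^{r\times n}$, so that $\nabla f(x)=c-\rB^{\intercal}\rB x$ and
\begin{equation}
\label{eq:taylor}
f(x)-f(v)=\nabla f(v)^{\intercal}(x-v)-\frac12\|\rB(x-v)\|^2,\qquad x,v\in\RR^n.
\end{equation}
Exchanging $x$ and $v$ in \eqref{eq:taylor} and subtracting gives \eqref{eq:trapezoid}.

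\subsection{Entropy of a Mixture}

As in \cite{Wee18}, let
\[
R_1\coloneqq\max_{x\in\cK}\|x\|_1,\qquad R_{\sH}\coloneqq\max_{x,x'\in\cK}\left\{\sH(x)-\sH(x')\right\}.
\]
Both are positive, since $\cK$ contains a segment and $\sH$ is strictly concave. The next estimate combines Lemmas 1 and 3 in the arXiv version of \cite{Wee18}. Its short proof is recalled in Appendix~\ref{proof:lem:entropy}.

\begin{lemma}[Entropy gain \cite{Wee18}]
\label{lem:entropy}
For $y,z\in\cK$ and $t\in(0,1]$,
\[
\sH\big((1-t)y+tz\big)-\sH(y)\leq t\left(R_1+R_{\sH}-R_1\log t\right).
\]
\end{lemma}

\section{Approximation Gap via Linear Growth}
\label{sec:main}

We first recall the constants of \cite{KRG25}. For $u\in\RR^r$ and $i\in[V]$, set
\[
g_0(u)\coloneqq\frac12\|u\|^2+\min_{x\in\cK}(c-\rB^{\intercal}u)^{\intercal}x,\qquad
\cC_i\coloneqq\left\{u\in\RR^r:v^{(i)}\in\argmin_{x\in\cK}(c-\rB^{\intercal}u)^{\intercal}x\right\}.
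\]
The cells $\cC_i$ are closed and cover $\RR^r$. Let $\cI^\star$ be the set of $i$ for which $\cC_i$ contains a global minimizer of $g_0$, and put
\[
\alpha\coloneqq\min_{u\in\bigcup_{i\notin\cI^\star}\cC_i}g_0(u)-\min_{u\in\RR^r}g_0(u).
\]
For $i\in\cI^\star$, let $\kappa_i$ be the gap between the two smallest distinct values of $w\mapsto\nabla f(v^{(i)})^{\intercal}w$ on the vertices of $\cK$ (it is denoted $\kappa_{c-\rB^{\intercal}\rB v^{(i)}}$ in \cite{KRG25}), and let
\[
\gamma_i\coloneqq\dist\big(\rB v^{(i)},\bd(\cC_i)\big),\qquad
\Delta_i\coloneqq\min\bigg\{\kappa_i,\ \frac{\gamma_i}{2}\min_{k:\,\rB v^{(k)}\neq\rB v^{(i)}}\big\|\rB v^{(k)}-\rB v^{(i)}\big\|\bigg\}.
\]
Finally, $\kappa$, $\gamma$, and $\Delta$ are the minima of $\kappa_i$, $\gamma_i$, and $\Delta_i$ over $i\in\cI^\star$, so that $\Delta\leq\kappa$. Our argument uses only $\alpha$ and $\kappa$; the other constants serve to state the original result.

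The main step concerns the unregularized problem alone.

\begin{proposition}[Linear growth]
\label{prop:growth}
Every $x\in\cK$ with $f(x)<f^\star+\alpha$ can be written as $x=(1-t)y+tz$, where $y\in\cS$, $z\in\cK$, $t\in[0,1]$, and
\[
f(x)-f^\star\geq\frac{\kappa}{2}\,t.
\]
\end{proposition}

The proof, given in Section~\ref{proof:prop:growth}, is an application of \eqref{eq:trapezoid}. Moving from $y$ to $x$ thus costs at least $\kappa t/2$, while by Lemma~\ref{lem:entropy} the penalty pays back at most $\varepsilon t(R_1+R_{\sH}-R_1\log t)$. Comparing the two yields the theorem; see Section~\ref{proof:thm:main}.

\begin{theorem}[Approximation gap]
\label{thm:main}
The constants $\alpha$, $\kappa$, $\gamma$, and $\Delta$ are positive. If $0<\varepsilon<\alpha/R_{\sH}$ and $x_\varepsilon^\star$ solves \eqref{eq:QP}, then
\begin{equation}
\label{eq:main}
\dist(x_\varepsilon^\star,\cS)\leq2R_1\exp\left(\frac{-\kappa}{2\varepsilon R_1}+\frac{R_1+R_{\sH}}{R_1}\right)\leq2R_1\exp\left(\frac{-\Delta}{2\varepsilon R_1}+\frac{R_1+R_{\sH}}{R_1}\right).
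\end{equation}
\end{theorem}

Theorem 3 of \cite{KRG25} bounds the distance by the rightmost expression in \eqref{eq:main}, under the additional conditions $\varepsilon<\gamma^2/(8R_{\sH})$ and $\varepsilon<\Delta/(R_1+R_{\sH})$.

\begin{remark}[The factor $2$]
\label{rem:factor}
The proof in \cite{KRG25} ends with $\Delta$ in the exponent, rather than the stated $\Delta/2$. Our argument gives this as well: Proposition~\ref{prop:growth} and the first inequality in \eqref{eq:main} remain true with $\Delta$ in place of $\kappa/2$. The few extra lines are in Section~\ref{proof:rem:factor}.
\end{remark}

The one remaining condition on $\varepsilon$ cannot be removed from the first inequality in \eqref{eq:main}.

\begin{example}
\label{ex:threshold}
Let $\cK$ be the probability simplex in $\RR^n$, $n\geq3$, and let $f(x)=Lx_1(1-x_1)-x_1$ with $L\geq1$. Then $\cS=\{e_1\}$, $f^\star=-1$, $\alpha=1$, $\kappa=L+1$, $R_1=1$, and $R_{\sH}=\log n$. Fix $\varepsilon>1/\log(n-1)$. Comparing $x_\varepsilon^\star$ with the barycenter of the face $\{x_1=0\}$ gives
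\[
\sH(x_\varepsilon^\star)\geq\log(n-1)-1/\varepsilon>0=\sH(e_1).
\]
Hence $x_\varepsilon^\star$ stays bounded away from $\cS$ as $L\to\infty$, while the middle expression in \eqref{eq:main} tends to $0$. Since $n$ is arbitrary, the threshold $\alpha/R_{\sH}$ for that bound cannot be enlarged by any universal factor greater than $1$.
\end{example}

\section{Proofs of Main Results}

\subsection{Proof of Proposition~\ref{prop:growth}}
\label{proof:prop:growth}

We begin by expressing the constants in terms of $f$. Completing the square gives
\begin{equation}
\label{eq:square}
g_0(u)=\min_{w\in\cK}\left\{f(w)+\frac12\|u-\rB w\|^2\right\},
\end{equation}
and the minimum is attained at $w=v^{(i)}$ when $u\in\cC_i$. Hence $\min g_0=f^\star$, and $f(v^{(i)})=f^\star$ for every $i\in\cI^\star$. For such $i$, \eqref{eq:taylor} reads
\begin{equation}
\label{eq:ell}
\ell_i(w)\coloneqq\nabla f(v^{(i)})^{\intercal}(w-v^{(i)})=f(w)-f^\star+\frac12\|\rB(w-v^{(i)})\|^2.
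\end{equation}
So the affine function $\ell_i$ is nonnegative on $\cK$, vanishes at $v^{(i)}$, and is positive on $\cK\setminus\cS$. As $\cS\neq\cK$, it is positive at some vertex, and $\kappa_i\in(0,\infty)$ is its least positive value at a vertex.

Now let $x\in\cK$ satisfy $f(x)<f^\star+\alpha$, and choose $i$ with $\rB x\in\cC_i$. This means that $v^{(i)}$ minimizes $w\mapsto\nabla f(x)^{\intercal}w$ over $\cK$. By \eqref{eq:square}, $g_0(\rB x)\leq f(x)<f^\star+\alpha$, so $i\in\cI^\star$ by the definition of $\alpha$. The trapezoid rule \eqref{eq:trapezoid} then gives
\begin{equation}
\label{eq:key}
f(x)-f^\star=\frac12\underbrace{\nabla f(x)^{\intercal}(x-v^{(i)})}_{\geq0}+\frac12\ell_i(x)\geq\frac12\ell_i(x).
\end{equation}

Write $x$ as a convex combination of vertices, and let $t$ be the total weight of those at which $\ell_i>0$. Then $\ell_i(x)\geq\kappa t$. Grouping the two kinds of vertices gives $x=(1-t)y+tz$ with $y,z\in\cK$ and $\ell_i(y)=0$; if a group has weight zero, we represent it by $v^{(i)}$. Thus $y\in\cS$, and \eqref{eq:key} gives $f(x)-f^\star\geq\kappa t/2$.
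\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{proof:thm:main}

Let $x=x_\varepsilon^\star$. Since $x$ solves \eqref{eq:QP},
\begin{equation}
\label{eq:optimality}
f(x)-f^\star\leq\varepsilon\big(\sH(x)-\sH(y)\big)\qquad\text{for every }y\in\cS.
\end{equation}
The right-hand side is at most $\varepsilon R_{\sH}<\alpha$, so we may write $x=(1-t)y+tz$ as in Proposition~\ref{prop:growth}. If $t=0$, then $x\in\cS$ and \eqref{eq:main} holds. Otherwise, Proposition~\ref{prop:growth}, \eqref{eq:optimality}, and Lemma~\ref{lem:entropy} give
\[
\frac{\kappa}{2}\,t\leq\varepsilon t\left(R_1+R_{\sH}-R_1\log t\right),\qquad\text{that is,}\qquad t\leq\exp\left(\frac{-\kappa}{2\varepsilon R_1}+\frac{R_1+R_{\sH}}{R_1}\right).
\]
Since $\dist(x,\cS)\leq\|x-y\|_1=t\|z-y\|_1\leq2R_1t$ and $\Delta\leq\kappa$, this proves \eqref{eq:main}.

We saw above that $\kappa>0$. The other constants are covered by the following lemma, proved in Appendix~\ref{proof:lem:positive}.

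\begin{lemma}
\label{lem:positive}
The constants $\alpha$, $\gamma$, and $\Delta$ are positive.
\end{lemma}

This completes the proof.
\qed

\subsection{Proof of Remark~\ref{rem:factor}}
\label{proof:rem:factor}

Keep $x$, $i$, and $t$ from Section~\ref{proof:prop:growth}, and write $v=v^{(i)}$. The affine function $m(w)\coloneqq\frac12\nabla f(x)^{\intercal}(w-v)+\frac12\ell_i(w)$ satisfies $m\geq\ell_i/2\geq0$ on $\cK$, and $m(x)=f(x)-f^\star$ by \eqref{eq:key}. Let $w$ be a vertex with $\ell_i(w)>0$.

If $\rB w=\rB v$, then $m(w)=\ell_i(w)\geq\kappa_i\geq\Delta_i$. Otherwise, $\cC_i$ contains $\rB v$ and lies in the half-space $\{u:(u-\rB v)^{\intercal}\rB(w-v)\leq\ell_i(w)\}$. Therefore $\gamma_i\leq\ell_i(w)/\|\rB(w-v)\|$, and again $m(w)\geq\ell_i(w)/2\geq\Delta_i$. Averaging over the vertex representation of $x$ gives $f(x)-f^\star\geq\Delta t$, and Section~\ref{proof:thm:main} applies with $\Delta$ in place of $\kappa/2$.
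\qed

\section{Concluding Remarks}

The exponential rate for concave QPs follows from two separate facts. Moving a fraction $t$ of the way from an optimal point raises the objective by at least a multiple of $t$, in the sense of Proposition~\ref{prop:growth}, and raises the entropy by at most a multiple of $t\log(e/t)$. This separation suggests a further question.

\medskip
\noindent\textbf{Other objectives.} The derivation of \eqref{eq:main} uses the form of $f$ only through Proposition~\ref{prop:growth}, so any continuous objective with the same growth property has the same rate. Convex and indefinite QPs can converge as slowly as linearly \cite[Section 5]{KRG25}, so they do not have this property in general. It would be useful to have checkable conditions under which an indefinite GW problem does.

\appendix

\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:entropy}}
\label{proof:lem:entropy}

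The function $\eta(s)\coloneqq-s\log s$ satisfies $\eta(s+s')\leq\eta(s)+\eta(s')$ and $\eta(ss')=s\eta(s')+s'\eta(s)$ for $s,s'\geq0$. Applying these in each coordinate gives
\[
\sH\big((1-t)y+tz\big)-\sH(y)\leq t\big(\sH(z)-\sH(y)\big)+\eta(1-t)\|y\|_1+\eta(t)\|z\|_1.
\]
Since $\eta(1-t)\leq t$ and $\eta(t)\geq0$, the three terms on the right are at most $tR_{\sH}$, $tR_1$, and $-tR_1\log t$, respectively.
\qed

\subsection{Proof of Lemma~\ref{lem:positive}}
\label{proof:lem:positive}

By \eqref{eq:square}, $g_0$ is continuous and coercive. It therefore attains its minimum over the closed set $\bigcup_{i\notin\cI^\star}\cC_i$, unless that set is empty. The set contains no global minimizer of $g_0$, so $\alpha>0$ in both cases.

For $i\in\cI^\star$ and $v=v^{(i)}$, the cell $\cC_i$ is defined by the inequalities
\[
(u-\rB v)^{\intercal}\rB(w-v)\leq\ell_i(w),
\]
one for each vertex $w$. By \eqref{eq:ell}, those with $\rB w=\rB v$ hold for every $u$, and the others are strict at $u=\rB v$. Thus $\rB v$ is an interior point of $\cC_i$, so $\gamma_i>0$. Together with $\kappa_i>0$, this gives $\Delta_i>0$.
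\qed

\end{document}
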